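# Latent-Kernel Capacity along the Masking Path: A Sharp Square-Sum Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-Kernel Discrete Flow Maps (LKF) replace the factorized denoiser of masked diffusion by a mixture of $M$ product distributions. They are trained, and rank their own samples, with a sequence-level "mixture NELBO". At $M=1$ this score bounds a negative log-likelihood, but at $M>1$ its mean can fall below the entropy of the data. We ask *how far it can fall*. For length $L$ and vocabulary size $V$, the shortfall is at most $\sqrt{2L\log M\log V}$, and this is asymptotically exact, including the constant.

The reason is a constraint that links all mask levels. If $g_r$ is the per-token gain of the best mixture when $r$ tokens are visible, then $\sum_r g_r^2\le 2\log M\log V$ for every target, although each state may use a different latent. For large vocabularies, every slowly varying nonnegative profile on this sphere is asymptotically attained. As a consequence, the worst-case gain of a step from an interior time has order $L^{3/4}$. Over several steps, a redrawn latent collects the $\ell_2$ norm of an explicit vector of step weights, while a frozen latent collects only its $\ell_\infty$ norm, up to a factor $2^{1/4}$.

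## 1 Introduction

A masked diffusion model fills several positions at once by sampling them independently. Ahmed et al. (2026a) restore some of the lost dependence with the LKF kernel

$$
\Psi_{t\to s}(x_s\mid x_t)=\sum_{k=1}^M w_k(x_t,t,s)\prod_{i=1}^L P_i(x_s^i\mid x_t,k,t,s). \tag{1}
$$

Time runs from the all-mask state at $t=0$ to the data at $t=1$. Their language models are trained on the score

$$
\mathcal L_\Psi(x)=\int_0^1\frac{1}{1-t}\,\mathbb E\big[-\log\Psi_{t\to1}(x\mid x_t)\big]\,dt, \tag{2}
$$

where $x_t$ keeps each token of $x$ independently with probability $t$. We omit their endpoint cutoff, token normalization and router regularizer. The same score selects the output of their best-of-$M$ decoder.

Two statements in that paper bear on what this score measures. A **capacity bound** shows that one step can remove at most $(L-1)\log M$ nats of factorization error, with equality on hidden agreement at the all-mask state. A **remark on likelihoods** distinguishes Eq. (2) from the negative evidence lower bound (NELBO) of the marginal denoiser, without quantifying the difference. Applied state by state, the capacity bound would allow the mean of Eq. (2) to lie almost $L\log M$ below the entropy.

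We ask whether one target can reward the latent at many mask levels at once. The latent is chosen afresh at every state, so no single entropy budget constrains it along the path. Nevertheless, the gains at different levels obey a common Euclidean constraint.

We make four contributions.

1. We prove that the squared per-token gains sum to at most $2\log M\log V$ for every target (Theorem 1).
2. We find the asymptotically optimal additive correction that turns Eq. (2) into a likelihood bound (Theorem 2).
3. We construct targets that attain the square-sum bound in every slowly varying nonnegative direction (Theorem 3).
4. We compute the worst-case gain at interior sampling steps and the cost of freezing the latent (Theorem 4).

## 2 Related work

**Correlated denoisers.** Di4C (Hayakawa et al. 2025), LKF and E-MoE (Ivanov et al. 2026) couple positions through a latent, while Domino (Ahmed et al. 2026b) uses a Markov chain. Cai et al. (2026) relate latent size, validity and diversity for linear codes under deterministic commitment rules. Austin (2020) shows that a mixture of $M$ products has dual total correlation at most $\log M$. Our Proposition 1 is a chain-rule bound of the same kind, for targets that need not be mixtures.

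**Entropy curves and pinning.** Chen, Cong and Li (2025) and Lavenant and Zanella (2025) express the error of factorized unmasking through the average conditional entropy curve. Wainwright (2026) develops a related theory of schedules. The pinning lemma (Montanari 2008; Raghavendra and Tan 2012) states that average pairwise conditional informations telescope along this curve. For bits, Pinsker's inequality then makes the conditional covariances square-summable on average. This is the closest relative of Theorem 1 that we know.

**Layered random codes.** Our extremal targets draw on superposition coding (Cover 1972), priority encoding (Albanese et al. 1996), the generalized random energy model (Derrida 1985) and soft covering (Wyner 1975). Chen and Wang (2026) use the narrow decoding window of one random code to separate diffusion paradigms. We arrange many such windows so that a small latent can anticipate several at a time.

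## 3 Preliminaries and background

**Setup.** Let $X\sim P$ on $\mathcal V^L$, with $|\mathcal V|=V$ and $L,V,M\ge2$. Logarithms are natural, and $B=\log M$. Superscripts index positions or sets of positions. Each position has an independent uniform reveal time, and $X_t$ displays the positions revealed by time $t$. Routers and components are arbitrary functions of the state and the times. We write $p_t(r)$ for the probability that $\mathrm{Bin}(L-1,t)=r$.

**Entropy curve.** For $0\le r<L$, let $h_r=\mathbb E\,\mathrm H(X^i\mid X^S)$, where $S$ is a uniform $r$-set and $i$ is uniform outside $S$. Then

$$
\log V\ge h_0\ge\dots\ge h_{L-1}\ge0,\qquad \sum_r h_r=\mathrm H(P).
$$

**Mixture gain.** For a law $q$ of $Y=(Y^1,\dots,Y^b)$, define

$$
\mathrm{gain}_M(q)=\sum_i\mathrm H(Y^i)-\min_Q\mathbb E[-\log Q(Y)],\qquad
\Gamma_M(q)=\max_k\sum_i\mathrm I(k;Y^i).
$$

Here $Q$ ranges over mixtures of $M$ products, and $k$ ranges over $[M]$-valued variables jointly distributed with $Y$. The gain is the reduction in KL error when the best product is replaced by the best mixture.

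## 4 Method

### 4.1 The gain profile

Let $S,A$ be uniform disjoint sets of sizes $r,b$. We measure the latent at each mask level by

$$
g_r=\max_{1\le b\le L-r}\frac{\mathbb E\,\mathrm{gain}_M\big(\mathrm{law}(X^A\mid X^S)\big)}{b},\qquad
\gamma_r=\frac{\mathbb E\,\Gamma_M\big(\mathrm{law}(X^{S^c}\mid X^S)\big)}{L-r}.
$$

The upper bounds use $g$, and the constructions use $\gamma$. The gains of a flow-map step and of the training objective are

$$
G(t,s)=\mathbb E\,\mathrm{gain}_M\big(\mathrm{law}(X_s\mid X_t)\big),\qquad
\mathrm{Gap}(P)=\int_0^1\frac{G(t,1)}{1-t}\,dt .
$$

> **Lemma 1 (Gain and latent information).** For every $q$,
> $$\Gamma_M(q)-B\le\mathrm{gain}_M(q)\le\Gamma_M(q),\qquad \Gamma_2(q)\ge\Gamma_M(q)/M.$$
> In particular, $g_r\ge\gamma_r-B/(L-r)$. *Proof in Appendix A.1.*

> **Lemma 2 (From counts to times).** For $0\le t<s\le1$,
> $$(s-t)L\langle p_t,\gamma\rangle-B\;\le\; G(t,s)\;\le\;(s-t)L\langle p_t,g\rangle .$$
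> Moreover, $\min_\Psi\mathbb E_P\mathcal L_\Psi=\mathrm H(P)-\mathrm{Gap}(P)$ and $\mathrm{Gap}(P)\le\sum_r g_r$. *Proof in Appendix A.1.*

### 4.2 From one state to the whole path

A latent with $M$ values can only supply information that a few more tokens would soon reveal. A large gain at level $r$ therefore forces the entropy curve to fall shortly after $r$.

> **Proposition 1 (Area constraint).** For every $r$, we have $h_r-g_r\ge h_{L-1}$ and
> $$\sum_{u=r}^{L-1}(h_u-h_r+g_r)_+\le\log M .$$
> *Proof in Appendix A.2.*

If the curve has slope $-\alpha$, the sum is roughly a triangle of area $g_r^2/(2\alpha)$. This suggests $g_r^2\le2\alpha\log M$, and the slopes add up to at most $\log V$. The pointwise inequality fails for irregular curves, but a potential function recovers the summed inequality without loss.

## 5 Theoretical analysis

We first state the constraint, then apply it to the training objective, and finally show that it is tight in enough directions to determine the gains of sampling steps.

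> **Theorem 1 (Square-sum law).** For every target $P$,
> $$\sum_{r=0}^{L-1}g_r^2\;\le\;2\,(h_0-h_{L-1})\log M\;\le\;2\log M\log V .$$
> *Proof in Appendix A.3.*

**The mixture score as a code length.** A score upper-bounds the negative log-likelihood of some distribution exactly when its Kraft sum is at most one.

> **Theorem 2 (Sharp Kraft inequality).** For all $L,V,M$,
> $$\sup_\Psi\,\log\sum_{x}e^{-\mathcal L_\Psi(x)}\;=\;\sup_P\mathrm{Gap}(P)\;\le\;\sqrt{2L\log M\log V}.$$
> The ratio of the two sides of the inequality tends to one whenever
> $$M\to\infty,\qquad \log M=o(L\log V),\qquad \log V=o(L\log M).$$
> *Proof in Appendix A.4.*

The last two conditions say that the bound is much smaller than the elementary ceilings $L\log V$ and $L\log M$. For every network, the distribution $p\propto e^{-\mathcal L_\Psi}$ satisfies

$$
-\log p(x)\le\mathcal L_\Psi(x)+\sqrt{2L\log M\log V}\quad\text{for all }x.
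$$

In the stated regime, no asymptotically smaller correction works for all networks. At the LM1B setting of LKF ($L=128$, $M=8$, $V=30522$), the correction is $0.58$ nats per token. The state-by-state capacity bound gives $1.99$.

**The bound is attained in every smooth direction.** Fix $C\ge1$. Call a nonnegative vector $\nu\in\mathbb R^L$ with $\|\nu\|_2=1$ *$\sigma$-smooth* if

$$
\nu_r\le C\sigma^{-1/2},\qquad |\nu_{r+1}-\nu_r|\le C\sigma^{-3/2},\qquad \sum_r\nu_r\le C\sigma^{1/2}.
$$

These conditions describe a bump of width $\sigma$.

> **Theorem 3 (Attainable profiles).** Let $\nu$ be $\sigma$-smooth and $\Lambda=\log(V/\sqrt\sigma)$. Suppose that $M\to\infty$, $1\le\Lambda=o(\sigma)$ and $\log M=o(\sigma\Lambda)$. Then some target satisfies
> $$\min\{\langle\nu,g\rangle,\langle\nu,\gamma\rangle\}\ge(1-o(1))\sqrt{2\Lambda\log M}.$$
> If also $\log\sigma=o(\log V)$, then $\|g-R\nu\|_2=o(R)$, where $R=\sqrt{2\log M\log V}$. *Proof in Appendix A.5.*

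**Redrawn and frozen latents.** Fix a grid $0<t_1<\dots<t_J=1$ with $J\ge2$, and start from a true state $X_{t_1}$. The *path error* of a sampler is the expected KL divergence from the true conditional law of $(X_{t_2},\dots,X_{t_J})$ to the sampler's law.

A *redrawn* sampler applies Eq. (1) at every step. A *frozen* sampler draws $k$ once given $X_{t_1}$, reveals positions at the scheduled rate, and always fills them from component $k$. A single LKF rollout has this form after its first step, with the posterior of $k$ as its router.

Let $G_{\rm redrawn}$ and $G_{\rm frozen}$ be the reductions in optimal path error relative to $M=1$. Put

$$
a_j=\frac{t_{j+1}-t_j}{(\pi t_j(1-t_j))^{1/4}}\quad(1\le j<J),\qquad Z=L^{3/4}\sqrt{\log M\log V}.
$$

> **Theorem 4 (The cost of freezing).** Suppose that $L,M\to\infty$, $\log L=o(\log V)$, $\log V=o(\sqrt L)$ and $\log M=o(\sqrt L\log V)$. Then
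> $$\sup_P G_{\rm redrawn}=(1+o(1))\,\|a\|_2\,Z,$$
> $$(1-o(1))\,\|a\|_\infty Z\;\le\;\sup_P G_{\rm frozen}\;\le\;(2^{1/4}+o(1))\,\|a\|_\infty Z .$$
> *Proof in Appendix A.6.*

Taking $J=2$ gives the exact asymptotic capacity of one step from an interior time to the data. On the uniform grid, $\|a\|_2/\|a\|_\infty$ has order $J^{1/4}$, so freezing loses a growing factor.

**Remark 1 (Small mixtures).** The lower bounds in Theorems 2 and 4 hold up to constant factors for every fixed $M\ge2$. Their proofs give half the asymptotic bound on $\gamma$ at a sufficiently large constant $M_0$. By Lemma 1, a binary latent retains at least a $1/M_0$ fraction of each $\gamma_r$. One then applies Lemma 2, integrating only over $t\le1/2$ for Theorem 2.

**Limitations.** The results concern population losses and path error. They do not bound the improvement in output divergence or in judged perplexity after reranking. The extremal targets are random codes, and natural text may have much smaller gains. The constants are proved sharp only as $M\to\infty$. Theorem 2 is sharp even for bits, but we do not know whether the exponent $3/4$ is attained for a fixed vocabulary.

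## 6 Conclusion

The gains of a latent kernel along the masking path lie in a Euclidean ball of radius $\sqrt{2\log M\log V}$. This ball determines the worst-case shortfall of the LKF objective and, for large vocabularies, the worst-case gain of interior steps. A frozen latent realizes only part of the gain available to a redrawn one.

## A Proofs

When the target is random, all entropies are computed for the realized target and then averaged.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Given $k$, let $w$ be its law and let $Q_k=\prod_i\mathrm{law}(Y^i\mid k)$. Since $Q(Y)\ge w_kQ_k(Y)$, the cross-entropy of this mixture is at most $B+\sum_i\mathrm H(Y^i\mid k)$.

Conversely, given a mixture $Q$, let $k$ maximize $Q_k(Y)$. Then

$$
\mathbb E[-\log Q(Y)]\ge\mathbb E[-\log Q_k(Y)]\ge\sum_i\mathrm H(Y^i\mid k). \tag{3}
$$

This proves both bounds on the gain.

For the binary reduction, put $\pi_c=\Pr(k=c\mid Y^i)$. Then
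$$\mathrm I(k;Y^i)=\sum_c\mathbb E[\pi_c\log(\pi_c/\mathbb E\pi_c)].$$
The information $\mathrm I(\mathbf 1\{k=c\};Y^i)$ equals the $c$-th summand plus the same expression in $1-\pi_c$, which is nonnegative by Jensen's inequality. Sum over $i$ and choose the best $c$. ∎

*Lemma 2.* Fix a state $z$ with revealed set $S$. Let $A$ be the set revealed between $t$ and $s$. It contains each masked position independently with probability $\rho=(s-t)/(1-t)$, so

$$
\sum_i\mathrm H(X_s^i\mid z)=\mathrm H(A)+\mathbb E_A\sum_{i\in A}\mathrm H(X^i\mid z).
$$

Any kernel pays at least $\mathrm H(A)$ to predict $A$. Conditioned on $A$, a mixture of $M$ products remains such a mixture. Hence the gain at $z$ is at most $\mathbb E_A\,\mathrm{gain}_M(\mathrm{law}(X^A\mid z))$, and

$$
G(t,s)\le\mathbb E\big[|A|\,g_{|S|}\big]=\rho\,\mathbb E\big[(L-|S|)\,g_{|S|}\big].
$$

For the lower bound, choose a latent that attains $\Gamma_M$ for the masked tokens at $z$, and draw $A$ independently. Then $\mathrm I(k;X_s^i\mid z)=\rho\,\mathrm I(k;X^i\mid z)$. Lemma 1 gives
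$$G(t,s)\ge\rho\,\mathbb E[(L-|S|)\gamma_{|S|}]-B.$$
Both claimed inequalities now follow from $(L-r)\Pr(|S|=r)=L(1-t)p_t(r)$.

Finally, $\int_0^1p_t(r)\,dt=1/L$. The optimal factorized objective is therefore $\sum_rh_r=\mathrm H(P)$. Optimizing the mixture at each state subtracts $\mathrm{Gap}(P)$, and integrating the upper bound gives $\mathrm{Gap}(P)\le\sum_rg_r$. ∎

### A.2 Proof of Proposition 1 (area constraint)

We first record an inequality that is reused in Appendix A.6. Let $T$ be independent of $X$, and suppose it determines uniform disjoint sets $S,A$ of sizes $r,b$. Let $k$ be a function of $(X,T)$. Computing entropies for fixed $T$ and then averaging, set

$$
\bar y=\frac1b\,\mathbb E\sum_{i\in A}\mathrm H(X^i\mid X^S,k),\qquad \bar I=\mathbb E\,\mathrm I(k;X^A\mid X^S).
$$

Every $W\subseteq A$ satisfies
$$\mathrm H(X^W\mid X^S)\le\mathrm I(k;X^A\mid X^S)+\sum_{i\in W}\mathrm H(X^i\mid X^S,k).$$
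Averaging over $T$ and a uniform $n$-subset $W$ gives

$$
\sum_{u=r}^{r+n-1}h_u\le\bar I+n\bar y\qquad(1\le n\le b). \tag{4}
$$

Now choose $b$ attaining $g_r$, so that $y=h_r-g_r$ is the optimal cross-entropy per token. Cross-entropy is at least entropy, and hence $y\ge h_{r+b-1}\ge h_{L-1}$.

Take $T=(S,A)$, and let $k$ maximize the component likelihood in the optimal mixture. Then $\bar y\le y$ by Eq. (3), and $\bar I\le B$. The indices $u\ge r$ with $h_u>y$ form an initial segment of length $n<b$. If it is empty, there is nothing to prove. Otherwise, Eq. (4) with this $n$ is the claim. ∎

### A.3 Proof of Theorem 1 (square-sum law)

For $0\le r\le L$, define

$$
F_r(y)=By+\frac12\sum_{u=r}^{L-1}(h_u-y)_+^2,\qquad \Phi_r=\min_{y\ge h_{L-1}}F_r(y).
$$

Each $F_r$ is convex and differentiable. For $r<L$, Proposition 1 says that $h_r-g_r$ is feasible and that $F_r'(h_r-g_r)\ge0$. There is therefore a minimizer $y^*\le h_r-g_r$. Since $g_r\ge0$,

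$$
\Phi_r=F_{r+1}(y^*)+\tfrac12(h_r-y^*)_+^2\;\ge\;\Phi_{r+1}+\tfrac12g_r^2 .
$$

Sum over $r$, using $\Phi_0\le F_0(h_0)=Bh_0$ and $\Phi_L=Bh_{L-1}$. ∎

### A.4 Proof of Theorem 2 (sharp Kraft inequality)

The Gibbs variational principle states that
$$\log\sum_xe^{-\mathcal L_\Psi(x)}=\sup_P\big[\mathrm H(P)-\mathbb E_P\mathcal L_\Psi\big].$$
Exchanging the suprema over $\Psi$ and $P$ and applying Lemma 2 gives the equality. The upper bound follows from $\mathrm{Gap}(P)\le\sqrt L\,\|g\|_2$ and Theorem 1. It remains to construct the target.

**Parameters.** If $V\le\log M$, put $q=V$ and $m=1$. Otherwise, put $q=2$ and $m=\lfloor\log_2V\rfloor$. In both cases a token can store $m$ symbols of $[q]$, with
$$m\log q\sim\log V,\qquad \beta:=\log_qM\to\infty.$$
Fix $\varepsilon\in(0,1/3)$ and put

$$
\theta=\sqrt{2(1-3\varepsilon)\beta/(Lm)}.
$$

The hypotheses give $\theta\to0$ and $\theta L\to\infty$. Choose integers $b\to\infty$ with $b=o(\min\{\beta,\theta L\})$, and let $n=\lceil b/\theta\rceil$. Then $b/n\sim\theta$ and $n=o(L)$.

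**The target.** Form $\lfloor L/n\rfloor$ blocks of $n$ positions, and make the leftover positions constant. Each block carries $m$ codes, one for each symbol of its tokens. There are $K\sim Lm/n$ codes in total.

Independently for each code $c$, choose $d_c$ uniformly from $\{1,\dots,n\}$, and draw $q^{d_c}$ independent uniform words from $[q]^n$. These choices define $P$. A sample of $P$ picks an independent uniform message in each code and writes the corresponding word.

**The latent.** Fix $t<1$. Let $s_c$ be the number of revealed positions in the block of code $c$, and put $e_c=d_c-s_c$. Call the code *selected* if $1\le e_c\le b$. Its *list* consists of the messages consistent with the state.

Call a state *good* if the product of the selected list sizes is at most $M$. On a good state, let $k$ index the tuple of selected messages. On any other state, let $k$ be constant.

Given the mask and the dimensions, the list sizes are independent, and a selected list has mean size at most $1+q^{e_c}\le q^{e_c+1}$. Let $E=\sum_{c\text{ selected}}(e_c+1)$. Given the mask, $E$ is a sum of independent terms in $[0,b+1]$, and eventually

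$$
\mathbb E E\le\frac{Kb(b+3)}{2n}\le(1-2\varepsilon)\beta,\qquad \operatorname{Var}E\le(b+1)\beta .
$$

Apply Chebyshev's inequality to the event $E>(1-\varepsilon)\beta$. On its complement, apply Markov's inequality to the product of list sizes. This gives

$$
\Pr(\text{not good})\le\frac{b+1}{\varepsilon^2\beta}+M^{-\varepsilon}=o(1).
$$

**Masked symbols are almost uniform.** Condition on the mask and the dimensions. For a selected code, let $W$ consist of its $s_c$ revealed positions and one masked position. Let $Y$ be its sampled word restricted to $W$, with law $P_W$. Counting the true message and the other messages separately gives
$$\mathbb E\big[q^{|W|}P_W(Y)\big]\le1+q^{1-e_c}.$$
By Jensen's inequality, $|W|\log q-\mathrm H(Y)$ has mean at most $q^{1-e_c}$.

The deficit of the masked symbol, namely $\log q$ minus its entropy given the state, is nonnegative and satisfies the same mean bound. Summed over all masked symbols of selected codes, the mean deficit is at most
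$$Kn\cdot\frac1n\sum_{e\ge1}q^{1-e}\le2K.$$

**The gain.** Let $N=\sum_{c\text{ selected}}(n-s_c)$ count those symbols. Given the mask, code $c$ is selected with probability $\min\{b,n-s_c\}/n$. Hence
$$\mathbb EN\ge Kb(1-t-b/n).$$
The selections are independent given the mask, and $Kb/n\asymp\beta/b\to\infty$. Thus $\mathbb EN^2=O(K^2b^2)$, and Cauchy–Schwarz gives $\mathbb E[N\mathbf 1_{\text{not good}}]=o(Kb)$.

On a good state, $k$ determines all symbols of the selected codes. Different codes are independent given the state. Hence $\mathrm I(k;X^i\mid X_t=z)$ is at least the sum of the conditional entropies of the selected symbols at position $i$. Averaging gives

$$
\mathbb E\,\Gamma_M\big(\mathrm{law}(X\mid X_t)\big)\ge\mathbb E[N\mathbf 1_{\rm good}]\log q-2K\ge(1-t-o(1))\,Kb\log q .
$$

Here $Kb\log q\sim\sqrt{2(1-3\varepsilon)L\log M\log V}$, and $B$ is negligible in comparison. Apply Lemma 1 and then Fatou's lemma in $t$, which is allowed because $G\ge0$. The mean of $\mathrm{Gap}(P)$ is at least $(1-o(1))Kb\log q$, so some realization attains this value. Let $\varepsilon\to0$. ∎

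### A.5 Proof of Theorem 3 (attainable profiles)

The codes above become decodable at times that fluctuate with the number of revealed positions in each block. Narrow profiles require thresholds that depend only on the total number revealed. We obtain them by letting each layer of a message exclude a few tokens at every position.

> **Lemma 3 (Nested lists).** Let $0<\delta\le1$. Let $\phi:[0,L]\to\mathbb R$ be nonincreasing and $\delta^2$-Lipschitz, with $\phi(0)=\log V$ and $\phi(L)\ge\log(1/\delta)$. There is a random target such that, for every integer $0\le r\le L-2/\delta$ and every $d\in[0,\phi(r)-\phi(L)]$,
> $$\mathbb E\gamma_r\ge\Big(1-\frac{10e^{\mathcal A}}{M}\Big)d-7\delta,\qquad \mathcal A=\int_r^L(\phi(u)-\phi(r)+d)_+\,du .$$

*Proof.* **The target.** Put $V_0=V$ and $V_c=\lfloor e^{-\delta}V_{c-1}\rfloor$. Let $K$ be the last index with $V_K\ge e^{\phi(L)}$. Since $e^{\phi(L)}\ge1/\delta$, rounding costs a factor of at most $1+\delta$. Thus

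$$
\delta_c:=\log(V_{c-1}/V_c)\in[\delta,2\delta]\quad(1\le c\le K),\qquad \log V_K\le\phi(L)+2\delta .
$$

For $1\le c\le K$, let $r_c$ be the first point at which $\phi=\log V_{c-1}$, and put $N_c=\lceil e^{\delta_cr_c}\rceil$. Then $r_1=0$ and $r_{c+1}-r_c\ge1/\delta$. In particular, $\delta_cr_c\ge c-1$, and

$$
\prod_cN_ce^{-\delta_cr_c}\le\prod_{c\ge2}(1+e^{1-c})<2. \tag{5}
$$

Build a tree in which every node of depth $c-1$ has $N_c$ children. Each node carries a set of allowed tokens at each position, and the root allows all of $\mathcal V$. A node of depth $c$ allows a uniform $V_c$-subset of its parent's set, chosen independently across nodes and positions.

Given the tree, sample a uniform leaf, with ancestral path $U_0,\dots,U_K$. Draw each $X^i$ independently and uniformly from the leaf's set at position $i$.

We use the following fact twice. Suppose that a node of depth $\ell$ agrees with the sampled path exactly to depth $c\le\ell$. Averaged over the tree, it allows the tokens $X^W$ with probability $(V_\ell/V_c)^{|W|}$.

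**The list is short.** Fix $S$ with $|S|=r$. Let $\ell\le K$ be the last index with $\log V_\ell\ge\phi(r)-d$. Then

$$
\log V_\ell\le\phi(r)-d+2\delta. \tag{6}
$$

The *list* consists of the nodes of depth $\ell$ that allow $X^S$. Group these nodes by the depth $c$ at which they first leave the sampled path, with $c=\ell+1$ for $U_\ell$ itself. By Eq. (5), the mean list size is at most

$$
2\sum_{c=1}^{\ell+1}e^{E_c},\qquad E_c=\sum_{a=c}^{\ell}\delta_a(r_a-r).
$$

The sequence $E_c$ is unimodal, with maximum $E^*=\sum_{a\le\ell}\delta_a(r_a-r)_+$. On either side of the maximum, every decrement except possibly the first is at least one. Hence
$$\sum_ce^{E_c}\le\Big(3+\frac2{e-1}\Big)e^{E^*}\le5e^{E^*}.$$
For each $u$, the sum of the $\delta_a$ with $a\le\ell$ and $r_a\ge u$ telescopes to at most $(\phi(u)-\log V_\ell)_+$. Integrating over $u\ge r$ gives $E^*\le\mathcal A$.

Call the state *good* if its list has at most $M$ nodes. Markov's inequality gives $\Pr(\text{good})\ge1-10e^{\mathcal A}/M$. On a good state, let $k$ be the index of $U_\ell$ in the list. On other states, let $k$ be constant.

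**The next token has high entropy.** Put $n=\lceil1/\delta\rceil\le2/\delta$, and let $j$ count the thresholds $r_c<r+n$. If $j\ge1$, then
$$\log V_{j-1}=\phi(r_j)\ge\phi(r+n)\ge\phi(r)-2\delta.$$
For all $j\ge0$, we therefore have

$$
\log V_j\ge\phi(r)-4\delta. \tag{7}
$$

Let $|W|=r+n$. The probability $P(X^W\mid U_j)$ is an average over the leaves below $U_j$. Those that agree with the sampled path exactly to depth $c$ form a fraction at most $1/(N_{j+1}\cdots N_c)$ of these leaves. Therefore

$$
\mathbb E\big[V_j^{|W|}P(X^W\mid U_j)\big]\le\sum_{c=j}^K\exp\Big(-\sum_{a=j+1}^c\delta_a(r_a-r-n)\Big)\le2+\frac1{e-1}<e,
$$

where we used $\delta_a(r_a-r-n)\ge a-j-1$. Jensen's inequality gives $|W|\log V_j-\mathbb E\,\mathrm H(X^W\mid U_j)\le1$.

Let $\xi_u$ be the mean of $\log V_j-\mathrm H(X^i\mid X^{S'},U_j)$ for $|S'|=u$ and $i\notin S'$. The construction is symmetric in the positions, so these numbers depend only on $u$. They are nonnegative and nondecreasing. The chain rule gives $\sum_{u<r+n}\xi_u\le1$, and hence $\xi_r\le1/n\le\delta$.

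**The gain.** On a good state $z$,

$$
\mathrm I(k;X^i\mid z)\ge\mathrm H(X^i\mid z,U_j)-\log V_\ell
=\log\frac{V_j}{V_\ell}-\big[\log V_j-\mathrm H(X^i\mid z,U_j)\big].
$$

The first term is at least $d-6\delta$ by Eqs. (6) and (7). The bracket is nonnegative at every state and has mean $\xi_r$. Hence $\mathbb E\gamma_r\ge\Pr(\text{good})\,d-7\delta$. ∎

*Proof of Theorem 3.* Let $\phi$ start at $\log V$ and have slope $-\Lambda\nu_r^2$ on $[r,r+1]$. Put $\delta=C\sqrt{\Lambda/\sigma}=o(1)$. Then $\phi(L)=\log\sqrt\sigma\ge\log(1/\delta)$, so Lemma 3 applies.

Fix $\eta>0$, and call $r$ *regular* if $r\le L-\eta\sigma$ and $\nu_r\ge2C\eta\sigma^{-1/2}$. Eventually, every regular $r$ satisfies $r\le L-2/\delta$. For such $r$, put

$$
\tilde\nu_r=\nu_r-C\eta\sigma^{-1/2},\qquad d_r=\tilde\nu_r\sqrt{2\Lambda(B-\sqrt B)} .
$$

On $[r,r+\eta\sigma]$, the function $\phi$ falls at rate at least $\Lambda\tilde\nu_r^2$. It therefore falls by $d_r$ within a distance
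$$\frac{d_r}{\Lambda\tilde\nu_r^2}=O\big(\sqrt{B\sigma/\Lambda}\big)=o(\sigma).$$
Thus $d_r$ is admissible, and its area is at most $d_r^2/(2\Lambda\tilde\nu_r^2)=B-\sqrt B$. Lemma 3 gives $\mathbb E\gamma_r\ge(1-10e^{-\sqrt B})d_r-7\delta$.

By smoothness, the irregular indices carry at most $3C^2\eta$ of $\sum_r\nu_r^2$. Replacing $\nu_r^2$ by $\nu_r\tilde\nu_r$ loses at most $C^2\eta$ more. Also,

$$
7\delta\sum_r\nu_r\le7C^2\sqrt\Lambda,\qquad \sum_{r\text{ regular}}\frac{\nu_rB}{L-r}\le\frac{CB}{\eta\sqrt\sigma},
$$

and both bounds are $o(\sqrt{\Lambda B})$. Some tree therefore satisfies

$$
\sum_{r\text{ regular}}\nu_r\Big(\gamma_r-\frac B{L-r}\Big)\ge(1-4C^2\eta-o(1))\sqrt{2\Lambda B}.
$$

By Lemma 1 and nonnegativity, the left side is at most both $\langle\nu,g\rangle$ and $\langle\nu,\gamma\rangle$. Let $\eta\to0$.

If $\log\sigma=o(\log V)$, then $\Lambda\sim\log V$. Theorem 1 now gives $\|g-R\nu\|_2^2\le2R^2-2R\langle\nu,g\rangle=o(R^2)$. ∎

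### A.6 Proof of Theorem 4 (the cost of freezing)

Write $\tau_j=t_{j+1}-t_j$. For fixed $t\in(0,1)$, we use the standard binomial estimates

$$
\max_rp_t(r)\sim(2\pi Lt(1-t))^{-1/2},\qquad \|p_t\|_2^2\sim(4\pi Lt(1-t))^{-1/2},
$$

and $\max_r|p_t(r+1)-p_t(r)|=O(1/L)$. For fixed $t\ne t'$, the inner product $\langle p_t,p_{t'}\rangle$ is exponentially small.

**Redrawn latent.** The chain rule gives $G_{\rm redrawn}=\sum_jG(t_j,t_{j+1})$. With $f=\sum_j\tau_jp_{t_j}$, Lemma 2 yields

$$
L\langle f,\gamma\rangle-JB\le G_{\rm redrawn}\le L\langle f,g\rangle .
$$

We have $\|f\|_2^2\sim\|a\|_2^2/(2\sqrt L)$. The vector $f/\|f\|_2$ is $\sqrt L$-smooth, with a constant depending only on the grid. Theorems 1 and 3 give the result, since $LR\|f\|_2\sim\|a\|_2Z$ and $B=o(Z)$.

**Frozen latent, lower bound.** Choose $j$ maximizing $a_j$, and apply Theorem 3 with $\nu\propto p_{t_j}$. Use a uniform router. At every step other than $j$, let all components equal the true marginals. At step $j$, use the conditional marginals given a latent attaining $\Gamma_M$. Retaining only that latent's term in the mixture shows that

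$$
G_{\rm frozen}\ge\tau_jL\langle p_{t_j},\gamma\rangle-B\ge(1-o(1))a_jZ .
$$

**Frozen latent, upper bound.** Let $T$ record the step at which each position is revealed. It is independent of $X$ and has the same law under the sampler. Let $S_j$ be the set visible at $t_j$, and put $A_j=S_{j+1}\setminus S_j$.

Let $k=k(X,T)$ be the component that gives the largest likelihood to the tokens revealed after $t_1$. As in Eq. (3), with informations computed for fixed $T$,

$$
G_{\rm frozen}\le\sum_j\mathbb E\sum_{i\in A_j}\mathrm I(k;X^i\mid X^{S_j}).
$$

The same $k$ serves every step. By the chain rule, the quantities $I_j=\mathrm I(k;X^{A_j}\mid X^{S_j})$ satisfy $\sum_jI_j\le B$.

Let $\theta=o(1)$ be chosen below, and put $n_j=\lceil\theta\tau_jL\rceil$. Call the sizes $(r,b)=(|S_j|,|A_j|)$ *typical* if both lie within $L^{2/3}$ of their means. By Hoeffding's inequality, atypical sizes contribute $o(1)$ in total. For typical sizes, $n_j\le b$, and Eq. (4) bounds the conditional contribution of step $j$ by

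$$
\frac b{n_j}\,\mathbb E[I_j\mid r,b]+\frac b{n_j}\sum_{c=0}^{n_j-1}(h_r-h_{r+c}).
$$

The expectations of the first terms sum to at most $(1+o(1))B/\theta$.

For the second terms, let $\omega_j$ be the total drop of $h$ over $[t_jL-L^{2/3},\,t_jL+L^{2/3}+n_j]$. These windows are eventually disjoint, so $\sum_j\omega_j\le\log V$. Each increment $h_u-h_{u+1}$ appears in $h_r-h_{r+c}$ for at most $c$ values of $r$. Hence

$$
\mathbb E\big[(h_r-h_{r+c})\mathbf 1_{\rm typical}\big]\le(1+o(1))\,\frac{c\,\omega_j}{\sqrt{2\pi Lt_j(1-t_j)}} .
$$

Summing over $c$ and $j$, and using $n_j-1\le\theta\tau_jL$, gives

$$
G_{\rm frozen}\le(1+o(1))\Big[\frac B\theta+\frac{\theta L^{3/2}\|a\|_\infty^2\log V}{2\sqrt2}\Big]+o(1).
$$

The minimizing $\theta$ tends to zero under the hypotheses, and the minimum of the bracket is $2^{1/4}\|a\|_\infty Z$. ∎

### A.7 Comparison to prior guarantees

The capacity bound of Ahmed et al. (2026a) is sharp at a single state. It gives ceilings linear in $L$ for both the training objective and an interior step. Theorems 2 and 4 replace these by orders $L^{1/2}$ and $L^{3/4}$, with matching constants for the objective and the redrawn latent. The pinning lemma controls pairs of tokens, and the entropy-curve formulas of Chen, Cong and Li and of Lavenant and Zanella describe $M=1$. Theorem 1 controls every state-dependent mixture on blocks of every size, and Theorem 3 shows that, for large vocabularies, it is asymptotically tight in every smooth direction.
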